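\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Pb}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Qb}{\overline{\mathsf{Q}}}
\newcommand{\J}{\mathcal{J}_{\mathrm{P}}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\Tsr}{T_{\mathrm{sr}}}
\newcommand{\Tsrp}{T_{\mathrm{srp}}}
\newcommand{\one}{\mathbf{1}}

\title{On suboptimality of the Shiryaev--Roberts--Pollak procedure\\
for detecting a change in distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pollak's 1985 procedure for detecting a change in distribution starts the
Shiryaev--Roberts statistic from its quasi-stationary distribution. In 2010,
Polunchenko and Tartakovsky showed that it is not exactly minimax in one
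exponential model when the mean time to false alarm is below about $2.2$.
We decide the question for every model with a continuous likelihood ratio and
every false alarm rate: Pollak's procedure is minimax if and only if it
degenerates into a Shewhart chart. In all other cases it is dominated by an
explicit nonrandomized procedure. We then examine the numerical finding that a
deterministic head start beats Pollak's procedure at every changepoint. We
prove this for every regular model when the false alarm rate is low, and for an
increase of an exponential mean at every rate. In general, however, it is
false: there are smooth models in which every deterministic head start has a
worst-case delay more than 10\% above that of Pollak's procedure.
\end{abstract}

\section{Introduction and preliminaries}\label{s:intro}

In sequential changepoint detection one watches a stream of data and tries to
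react soon after its distribution changes. Let $X_1,X_2,\dots$ be independent.
The first $\nu$ of them have a known density $f_\infty$, the rest have a known
density $f_0$, and $\nu\in\{0,1,\dots,\infty\}$ is unknown. We write $\Pb_\nu$
and $\E_\nu$ for the corresponding probability and expectation, and put
\[
\Lambda_n=\frac{f_0(X_n)}{f_\infty(X_n)},\qquad Z_n=\log\Lambda_n,\qquad
S_n=Z_1+\dots+Z_n,\qquad S_0=0.
\]
Throughout, the two laws are mutually absolutely continuous and
$F_\infty(t)=\Pb_\infty(\Lambda_1\le t)$ is continuous.

A detection procedure is a stopping time $T\ge1$, which may use randomization
independent of the data. Its false alarms are measured by the average run
length (ARL) $\E_\infty T$, and its speed by the delays
$\ADD_\nu(T)=\E_\nu(T-\nu\mid T>\nu)$, defined when $\Pb_\infty(T>\nu)>0$.
Pollak (1985) posed the problem
\[
\J(T)=\sup_{\nu\ge0}\ADD_\nu(T),\qquad
\J^*(\gamma)=\inf_{\{T:\,\E_\infty T\ge\gamma\}}\J(T).
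\]
A procedure with ARL $\gamma$ is \emph{minimax} if $\J(T)=\J^*(\gamma)$.

The main candidates descend from the procedure of Shiryaev (1963) and Roberts
(1966). Its version with head start $r\ge0$, called SR-$r$, is
\begin{equation}\label{SR}
\Tsr^r(A)=\inf\{n\ge1:R_n\ge A\},\qquad R_n=(1+R_{n-1})\Lambda_n,\quad R_0=r.
\end{equation}
Solving the recursion gives
\begin{equation}\label{sum}
1+R_n=re^{S_n}+\sum_{\nu=0}^n e^{S_n-S_\nu}.
\end{equation}
Any $\lceil A\rceil$ consecutive likelihood ratios above 1 force an alarm.
Hence $\Tsr^r(A)$ has geometrically bounded tails, and the nonincreasing
functions $\phi_A(r)=\E_\infty\Tsr^r(A)$ and $\delta_A(r)=\E_0\Tsr^r(A)$ are
bounded.

The Shiryaev--Roberts--Pollak (SRP) procedure $\Tsrp(B)$ uses a threshold $B$
and draws $R_0$ from the quasi-stationary distribution $\Q_B$. This is a
probability on $[0,B)$ such that, for some $\lambda_B\in(0,1)$,
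\begin{equation}\label{QSD}
\Pb_\infty(R_1\in\cdot\,,\ R_1<B)=\lambda_B\Q_B(\cdot)
\qquad\text{when }R_0\sim\Q_B.
\end{equation}
We use only property \eqref{QSD}. A solution has no atoms, and Schauder's fixed
point theorem provides one whenever $F_\infty(B/(1+B))>0$. By \eqref{QSD}, the
SRP procedure has ARL $\gamma=1/(1-\lambda_B)$ and is an equalizer: all its
delays $\ADD_\nu$ are equal to $d_B=\int\delta_B\,d\Q_B$.

Pollak (1985) proved that $d_B-\J^*(\gamma)\to0$ as $\gamma\to\infty$. Whether
the difference is zero remained open for a long time; see Yakir (1997) and Mei
(2006). Polunchenko and Tartakovsky (2010, Theorem 1), building on Pollak and
Tartakovsky (2009), showed that if $0\le r<A$ and $T=\Tsr^r(A)$ has ARL
$\gamma$, then
\begin{equation}\label{LB}
\J^*(\gamma)\ge\frac{r\E_0T+\sum_{\nu\ge0}\E_\nu(T-\nu)^+}{r+\gamma}.
\end{equation}
(The proof compares Bayes risks, so it covers randomized competitors.) In
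particular, an SR-$r$ procedure that is an equalizer is minimax. They found one
for a change of exponential rate from 1 to 2 with
$\gamma<(1-\frac12\log3)^{-1}\approx2.22$, and showed that it beats SRP.
Recently Tajer (2026) characterized $\J^*(\gamma)$ by an infinite-dimensional
linear program, solved it under a floor condition on the likelihood ratio, and
gave a Bernoulli model in which SR-$r$ procedures are suboptimal. These results
do not identify the models and the levels $\gamma$ at which SRP is minimax.

A second question comes from the computations of Moustakides, Polunchenko and
Tartakovsky (2011). In Gaussian and exponential examples they found a head
start for which, at equal ARLs,
\begin{equation}\label{MPT}
\ADD_\nu(\Tsr^r(A))<\J(\Tsrp(B))\qquad\text{for all }\nu\ge0.
\end{equation}
Tartakovsky, Pollak and Polunchenko (2012) established that a well-designed
SR-$r$ procedure is, like SRP, within $o(1)$ of the optimum. That accuracy is
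not enough to rank the two, and to our knowledge \eqref{MPT} has been proved
only in explicitly solvable examples with small $\gamma$.

This paper addresses both questions. Section~\ref{s:main} answers the first
completely: SRP is minimax exactly when it coincides with a Shewhart chart.
This never happens when the support of $\Lambda_1$ is an interval.
Section~\ref{s:low} proves \eqref{MPT} for all large $\gamma$ under a mild
condition on the density of $Z_1$. Section~\ref{s:ex} gives one family of
models in which \eqref{MPT} holds for every $\gamma$, and another in which SRP
beats every SR-$r$ procedure by a wide margin.

\section{The main theorem}\label{s:main}

In the example of Polunchenko and Tartakovsky (2010), the statistic reaches its
quasi-stationary distribution after one observation, whatever the head start.
We can force this to happen in any model by a quantile transformation. The
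first observation then does the work of Pollak's random draw, and, unlike the
draw, it carries information about the change.

Fix $B$, omit it from the notation, and let $\gamma=\E_\infty\Tsrp$. The
variable $U=F_\infty(\Lambda_1)$ is uniform on $(0,1)$ under $\Pb_\infty$. For
$0<\kappa\le1$ define a nonrandomized procedure $\widehat T_\kappa$ as follows.
If $U\ge\kappa$, stop at time 1. Otherwise set
\[
R_1=\Q^{-1}(U/\kappa),
\]
where $\Q^{-1}$ is the quantile function of $\Q$, and from time 2 on follow
\eqref{SR} with threshold $B$. If $\nu\ge1$, then $R_1\sim\Q$ given
$\widehat T_\kappa>1$. Therefore
\begin{equation}\label{That}
\E_\infty\widehat T_\kappa=1+\kappa\gamma,\qquad
\ADD_\nu(\widehat T_\kappa)=d\quad\text{for all }\nu\ge1.
\end{equation}
The ARL equals $\gamma$ when $\kappa=\lambda$. We say that SRP \emph{is a
Shewhart chart} if $\Tsrp=\inf\{n\ge1:\Lambda_n\ge t\}$ almost surely for some
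$t$. The following lemma deals with the remaining changepoint, $\nu=0$.

\begin{lemma}\label{L:NP}
We have $\E_0\widehat T_\lambda\le d$, and the inequality is strict unless SRP
is a Shewhart chart.
\end{lemma}

\begin{proof}
Let $R_1^{\Q}$ be the SRP statistic at time 1, and put
\[
Y=\delta(R_1^{\Q})\one_{\{R_1^{\Q}<B\}},\qquad
\widehat Y=\delta(\Q^{-1}(U/\lambda))\one_{\{U<\lambda\}}.
\]
Then $d=1+\E_0Y$ and $\E_0\widehat T_\lambda=1+\E_0\widehat Y$. By \eqref{QSD},
$Y$ and $\widehat Y$ have the same law under $\Pb_\infty$. Since $\widehat Y$
is a nonincreasing function of $\Lambda_1$, for each $y\ge0$ the event
$\{\widehat Y>y\}$ is almost surely $\{\Lambda_1<t_y\}$ for some finite $t_y$.
As in the Neyman--Pearson lemma,
\[
\Pb_0(Y>y)-\Pb_0(\widehat Y>y)
=\E_\infty\bigl[(\Lambda_1-t_y)(\one_{\{Y>y\}}-\one_{\{\Lambda_1<t_y\}})\bigr]\ge0,
\]
with equality only if the two events coincide almost surely. Integration over
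$y$ gives the inequality.

For $y<1$ the event $\{Y>y\}$ is $\{\Tsrp>1\}$, because $\delta\ge1$. So
$\E_0\widehat T_\lambda=d$ implies $\{\Tsrp>1\}=\{\Lambda_1<t\}$ almost surely
for some $t$. Under $\Pb_\infty$, given $\Tsrp>n$, the pair
$(R_n^{\Q},\Lambda_{n+1})$ has the law of $(R_0^{\Q},\Lambda_1)$. Hence
$\{\Tsrp>n+1\}=\{\Tsrp>n,\ \Lambda_{n+1}<t\}$ almost surely for every $n$, and
SRP is a Shewhart chart.
\end{proof}

\begin{theorem}\label{T:main}
Let $\Tsrp$ be an SRP procedure with ARL $\gamma$.
\begin{enumerate}
\item[(i)] $\Tsrp$ is minimax if and only if it is a Shewhart chart.
\item[(ii)] If it is not a Shewhart chart, then for all $\kappa>\lambda$ close
enough to $\lambda$,
\[
\E_\infty\widehat T_\kappa>\gamma,\qquad \ADD_0(\widehat T_\kappa)<d,\qquad
\ADD_\nu(\widehat T_\kappa)=d\quad(\nu\ge1).
\]
\item[(iii)] If the support of $\Lambda_1$ is an interval, SRP is minimax for no
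$\gamma>1$. In any model it is minimax for at most countably many $\gamma$,
none of which exceeds $1/\Pb_\infty(\Lambda_1>1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The quantity $\E_0\widehat T_\kappa-1$ is the expectation of a bounded monotone
function of $U/\kappa$. As $U$ has no atoms, it is continuous in $\kappa$. Thus
(ii) follows from Lemma~\ref{L:NP} and \eqref{That}.

Suppose that SRP is not a Shewhart chart. Take $\kappa$ as in (ii) and let
$T=\min(\widehat T_\kappa,G)$, where $G$ is independent of the data and
$\Pb(G>n)=(1-\varepsilon)^n$. For small $\varepsilon>0$ we still have
$\E_\infty T\ge\gamma$, while for every $\nu$
\[
\ADD_\nu(T)=\sum_{j\ge0}(1-\varepsilon)^j\,
\Pb_\nu(\widehat T_\kappa>\nu+j\mid\widehat T_\kappa>\nu)
\le d-\varepsilon(d-1).
\]
Since $d>1$, SRP is not minimax.

Suppose now that SRP is a Shewhart chart with cutoff $t$. By Fubini's theorem,
$\Tsr^r(B)$ is the same chart for $\Q$-almost every $r$. It is then an
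equalizer with ARL $\gamma$, so the right-hand side of \eqref{LB} equals $d$.
This proves (i).

In the Shewhart case we also get $F_\infty(B/(1+r))=F_\infty(t)=\lambda$ for
$\Q$-almost every $r$. As $\Q$ has no atoms, $F_\infty$ takes the value
$\lambda=1-1/\gamma\in(0,1)$ on a nondegenerate interval. There are at most
countably many such values, and none if the support is an interval. Finally, if
$\lambda>F_\infty(1)$, then with positive probability the first
$\lceil B\rceil$ likelihood ratios all lie in $(1,t)$. They stop SRP but not
the chart. Hence $\lambda\le F_\infty(1)$, which completes (iii).
\end{proof}

The exceptional case does occur. If $\Lambda_1$ is uniform on
$(0,\frac12)\cup(\frac32,2)$ under $\Pb_\infty$ and $B=1$, then SRP is a
Shewhart chart, and it is minimax with $\gamma=2$ and $d=8/7$. In the example
of Polunchenko and Tartakovsky (2010), $\Lambda_1$ and $\Q$ are both uniform,
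and $\widehat T_\kappa$ is the SR-$r$ procedure with $1+r=B/(2\kappa)$.

\section{Integral equations and head starts at low false alarm rates}\label{s:low}

In general the first step of $\widehat T_\kappa$ is nonlinear in $\Lambda_1$, so
Theorem~\ref{T:main} does not give \eqref{MPT}. Theorem~\ref{T:low} below
does, for large $\gamma$, under the following regularity condition.
\begin{itemize}
\item[(R)] Under $\Pb_0$, $Z_1$ has a density $g$ with
$\sup_z(1+|z|)^3g(z)<\infty$ and $\inf_{|z|\le2z_0}g(z)>0$ for some $z_0>0$.
\end{itemize}
It holds, for example, for every change of a Gaussian mean and every change of
an exponential rate.

In this section all statements refer to sufficiently large thresholds. The
letters $c,C$ denote positive constants that depend only on the model (in
Lemma~\ref{L:decay}, also on $s$ and $\beta$), and $u\asymp v$ means
$cv\le u\le Cv$. A superscript $x$ indicates that $R_0=x$. When the threshold is
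$A$ we omit it, and write $T$ for the alarm time and $\Qb(x)=\Q((x,A))$. The
function $m(s)=\E_\infty\Lambda_1^s=\E_0\Lambda_1^{s-1}$ is strictly convex on
$[0,1]$, with $m(0)=m(1)=1$. It attains its minimum $m_*<1$ at some
$s_*\in(0,1)$.

For $i=0,\infty$ let $K_iu(x)=\E_i^x[u(R_1);R_1<A]$. The integral equations of
Moustakides, Polunchenko and Tartakovsky (2011) read $\phi=1+K_\infty\phi$,
$\delta=1+K_0\delta$ and
\begin{equation}\label{ADDu}
\ADD_\nu(\Tsr^r(A))=d_A+\frac{u_\nu(r)}{\Pb^r_\infty(T>\nu)},\qquad
u_\nu=K_\infty^\nu(\delta-d_A).
\end{equation}
To find the sign of $u_\nu(r)$ we differentiate these equations. Put
$b(x)=g(\log A-\log(1+x))$. If $u$ is Lipschitz on $[0,A]$, then so are
$K_\infty u$ and $K_0u$, and almost everywhere
\begin{equation}\label{diff}
-(K_\infty u)'=K_0(-u')+A^{-1}u(A)\,b,\qquad
-(1+x)(K_0u)'=K_0(-yu'(y))+u(A)\,b.
\end{equation}
To see this, write
$u(y)\one_{\{y<A\}}=u(A)\one_{\{y<A\}}-\int_0^Au'(t)\one_{\{y<t\}}\,dt$.
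With $z=\log(t/(1+x))$, we have $-\partial_x\Pb_\infty^x(R_1<t)=g(z)/t$ and
$-\partial_x\Pb_0^x(R_1<t)=g(z)/(1+x)$, and $g(z)/t$ is the kernel of $K_0$.

Apply \eqref{diff} to the partial sums of $\phi=\sum_nK_\infty^n1$ and
$\delta=\sum_nK_0^n1$. By monotone convergence, $\phi$ and $\delta$ are
absolutely continuous, with
\begin{equation}\label{deriv}
-\phi'=A^{-1}\phi(A)\,h,\qquad -(1+x)\delta'=\delta(A)\,\tilde h,
\end{equation}
where
\[
h(x)=\E_0^x\sum_{n<T}b(R_n),\qquad
\tilde h(x)=\E_0^x\sum_{n<T}b(R_n)\prod_{i=1}^n\frac{R_i}{1+R_i}.
\]

\begin{lemma}\label{L:basic}
Assume \textup{(R)}. Then $\delta(A)\asymp1$ and, on $[0,A]$,
\[
\phi\asymp A,\qquad-\phi'\asymp1,\qquad-\delta'\asymp(1+x)^{-1}.
\]
If $B=Ae^\Delta$ with $0<\Delta\le z_0$, then $\phi_B-\phi_A\asymp A\Delta$ and
$\delta_B-\delta_A\asymp\Delta$ on $[0,A]$.
\end{lemma}

\begin{proof}
Let $a=\log A$ and $W_n=\log(1+R_n)$, so that $W_{n+1}\ge W_n+Z_{n+1}$. We have
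$\Pb_0(S_n\le1)\le e^{1/2}m(1/2)^n$. Hence $\delta(A)\le C$, and under $\Pb_0$
the expected number of visits of $W$ to any unit interval is at most $C$.

We claim that the event $E=\{|W_n-a|\le z_0\text{ for some }n<T\}$ has
$\Pb_0^x(E)\ge c$ for all $x\le A$. By the bound on visits, the probability that
$W$ ever jumps from below $a-L$ into $[a,\infty)$ is at most
$C\sum_{j\ge L}\Pb_0(Z_1\ge j-1)$. Fix an integer $L>z_0$ that makes this less
than $1/2$. Then, with probability at least $1/2$, $W$ is in $[a-L,a+z_0]$ at
some time $n<T$. From $[a-L,a-z_0)$, a step with $Z\in[z_0/4,z_0/2]$ raises $W$
by at least $z_0/4$ and by less than $z_0$. At most $\lceil4L/z_0\rceil$ such
steps bring $W$ into $[a-z_0,a)$, and the claim follows.

The bound on visits and (R) give $\tilde h\le h\le C$. Since $R_i\ge e^{S_i}$,
the product in $\tilde h$ is at least $\Pi=\prod_{i\ge1}(1+e^{-S_i})^{-1}$. This
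variable is $\Pb_0$-almost surely positive and does not depend on $x$ or $A$.
So $\tilde h\ge c\,\E_0^x[\Pi;E]\ge c$, and \eqref{deriv} gives the estimate of
$\delta'$.

Let $\chi_i(y)=\Pb_i^y(A\le R_1<B)$. The bound on visits and the claim also give
\[
H(x):=\Pb_0^x(R_T<B)=\E_0^x\sum_{n<T}\chi_0(R_n)\asymp\Delta.
\]
A change of measure shows that
\begin{equation}\label{chi}
\chi_\infty(y)\asymp A^{-1}(1+y)\chi_0(y)\le C\Delta(1+y)/A,\qquad y\ge0.
\end{equation}
Expand $1+R_n$ by \eqref{sum} and change measure in each term. This yields
\[
\Pb_\infty^x(R_T<B)=\E_\infty^x\sum_{n<T}\chi_\infty(R_n)
\asymp\frac1A\Bigl(xH(x)+\E_\infty^x\sum_{\nu<T}H(R_\nu)\Bigr)
\asymp\frac{\Delta\,(x+\phi(x))}{A}.
\]
Taking $\Delta=z_0$ we get $\phi\le CA$. On the other hand $\phi(x)\ge A-x$,
because $R_n-n$ is a $\Pb_\infty$-martingale. A first step with $Z_1\le-z_0$
then shows that $\phi(A)\ge cA$. Thus $\phi\asymp A$, $-\phi'\asymp1$ and
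$\Pb_\infty^x(R_T<B)\asymp\Delta$. The last assertions follow from
\[
\phi_B(x)-\phi_A(x)=\E_\infty^x[\phi_B(R_T);R_T<B],\qquad
\delta_B(x)-\delta_A(x)=\E_0^x[\delta_B(R_T);R_T<B],
\]
since $\phi_B\asymp A$ and $\delta_B\asymp1$ on $[A,B]$.
\end{proof}

\begin{lemma}\label{L:Q}
Assume \textup{(R)}. For $0<s<1$ and $y\ge e^2$,
\[
\int x^s\,d\Q\le\frac{m(s)}{1-m(s)},\qquad
\int_0^y\Qb(x)\,dx\le C\log y,\qquad
\int_0^A\Qb(x)\,dx\asymp\log A.
\]
\end{lemma}

\begin{proof}
If $R_0\sim\Q$, then
$\int x^sd\Q=\E_\infty(R_1^s\mid R_1<A)\le\E_\infty R_1^s\le m(s)(1+\int x^sd\Q)$,
which is the first bound. For the second take $s=1-1/\log y$. Then
$\min(x,y)\le ex^s$, and $1-m(s)\ge c(1-s)$ by convexity. For the third,
integrate the identity $(1+x)\delta(x)=1+x+K_\infty(y\delta(y))(x)$ against
$\Q$. By \eqref{QSD} this gives $1+\int x\,d\Q\ge d_A$. By Lemma~\ref{L:basic}
and the first bound, $d_A\ge c\int\log\frac{1+A}{1+x}\,d\Q\ge c\log A$.
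\end{proof}

\begin{lemma}\label{L:decay}
Assume \textup{(R)}. For $0<s<1$ and $\beta>m(s)$,
\begin{equation}\label{decay}
|u_\nu(x)|\le C\beta^\nu(1+x)^s\qquad\text{for all }x\ge0,\ \nu\ge0.
\end{equation}
Moreover, $d_B-d_A\asymp\Delta$ if $B=Ae^\Delta$ with $0<\Delta\le z_0$.
\end{lemma}

\begin{proof}
Put $v(x)=(1+x)^{s-1}$. On $[0,A]$ we have
\begin{equation}\label{drift}
K_0v\le m(s)v,\qquad A^{-1}b\le CA^{-s}v,\qquad
\E_\infty^x(1+R_j)^s\le C+x^sm(s)^j,
\end{equation}
the last by \eqref{sum}. Consider the Lipschitz functions $u$ on $[0,A]$ with
$\int u\,d\Q=0$. By \eqref{QSD}, $K_\infty$ preserves this class. Let
$\|u\|=\operatorname{ess\,sup}|u'|/v$. Lemma~\ref{L:Q} gives
$|u(x)|\le C\|u\|(1+x)^s$, and hence
$|K_\infty^ju(A)|\le C\|u\|(1+A^sm(s)^j)$. Iterating \eqref{diff}, we find
\begin{equation}\label{iter}
-(K_\infty^nu)'=K_0^n(-u')+A^{-1}\sum_{j<n}K_\infty^ju(A)\,K_0^{n-1-j}b.
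\end{equation}
By \eqref{drift}, therefore,
$\|K_\infty^nu\|\le C(n\,m(s)^n+A^{-s})\|u\|$ for all $n\ge1$. For a suitable
fixed $n$ and all large $A$, the factor on the right is at most $\beta^n$. As
$\|u_0\|\le C$ by Lemma~\ref{L:basic}, we obtain $\|u_\nu\|\le C\beta^\nu$, and
so \eqref{decay} on $[0,A]$. For $x>A$ use
$|u_0(x)|\le\delta(0)\le C\log A$ and $|u_{\nu+1}(x)|\le\sup_{[0,A]}|u_\nu|$.

Next,
\[
d_B-d_A=\int(\delta_B-\delta_A)\,d\Q_B+\int u_0\,d\Q_B.
\]
We have $\lambda_B\to1$, since $\phi_B\asymp B$. So \eqref{QSD}, \eqref{chi} and
Lemma~\ref{L:Q} give $\Q_B([A,B))\le C\Delta A^{-1}\log A$. By
Lemma~\ref{L:basic}, the first integral is then of exact order $\Delta$. For the
second, \eqref{QSD} gives
$\int u_{j+1}\,d\Q_B=\lambda_B\int_{[0,A)}u_j\,d\Q_B$. Using this repeatedly,
and \eqref{decay} with $s=1/4$ and $\beta<1$, we get
\[
\Bigl|\int u_0\,d\Q_B\Bigr|
=\Bigl|\sum_{j\ge0}\lambda_B^{-j}\int_{[A,B)}u_j\,d\Q_B\Bigr|
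\le C\Delta A^{-3/4}\log A.\qedhere
\]
\end{proof}

The next lemma is the main step. The mean of $\Q$ is of order $\log A$, but
most of it comes from rare large values. These shorten the ARL and do little
for the delay. A head start equal to any fixed fraction of the mean is therefore
enough to match the delay of SRP, up to a negligible error.

\begin{lemma}\label{L:key}
Assume \textup{(R)} and fix $\eta>0$. For all large $A$ and all
$r\in[\eta\log A,\log^2A]$,
\[
\J(\Tsr^r(A))\le d_A+A^{-2}.
\]
\end{lemma}

\begin{proof}
Fix $\beta_0\in(m(1/2),1)$ and put $M=6/|\log\beta_0|$.

Consider first $\nu>M\log A$. The events $\{R_n<A\}$ are decreasing in the
independent variables $\Lambda_i$. The probability of their intersection is thus
at least the product of their probabilities [Esary, Proschan and Walkup (1967)].
By \eqref{drift} with $s=1/2$ and Markov's inequality,
\[
\Pb_\infty^r(T>\nu)\ge(1-CA^{-1/2}\log A)^\nu\ge\beta_0^{\nu/2}.
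\]
Now \eqref{ADDu} and \eqref{decay} give
$\ADD_\nu-d_A\le C\beta_0^{\nu/2}\log A\le A^{-2}$.

For $\nu\le M\log A$ we show that $u_\nu(r)<0$. By \eqref{iter},
\[
-u_\nu'=K_0^\nu(-\delta')+e_\nu,\qquad
e_\nu=A^{-1}\sum_{j<\nu}u_j(A)K_0^{\nu-1-j}b.
\]
Since $m'(s_*)=0$, we can fix $\zeta\in(0,s_*)$ with
$m(s_*-\zeta)<m_*e^{\zeta/(4M)}$. Then \eqref{decay} gives
$|u_j(A)|\le Cm_*^jA^{s_*-3\zeta/4}$ for $j\le\nu$. By \eqref{drift} with
$s=s_*$,
\begin{equation}\label{err}
|e_\nu(x)|\le m_*^\nu A^{-\zeta/2}(1+x)^{s_*-1}.
\end{equation}
By Lemma~\ref{L:basic} and \eqref{drift}, the other term satisfies
\begin{equation}\label{xi}
K_0^\nu(-\delta')(x)\asymp\xi(x):=\E_0^x\Bigl[\frac1{1+R_\nu};T>\nu\Bigr]
\le m_*^\nu(1+x)^{s_*-1},
\end{equation}
and $\xi$ is nonincreasing.

For any Lipschitz $u$, Fubini's theorem gives
\begin{equation}\label{parts}
u(r)-\int u\,d\Q=\int_r^A\Qb\,(-u')\,dx-\int_0^r(1-\Qb)(-u')\,dx.
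\end{equation}
Apply this to $u_\nu$, whose $\Q$-integral is zero, and fix a small
$\varepsilon>0$. Lemma~\ref{L:Q} bounds the contributions as follows.
\begin{itemize}
\item By \eqref{err}, $e_\nu$ contributes at most $Cr\,m_*^\nu A^{-\zeta/2}$.
\item On $[A^\varepsilon,A]$ we have $\Qb(x)\le Cx^{-(1+s_*)/2}$, so
$K_0^\nu(-\delta')$ contributes at most $Cm_*^\nu A^{-\varepsilon(1-s_*)/2}$.
\item On $[r,A^\varepsilon]$ it contributes at most
$C\varepsilon\,\xi(r)\log A$.
\item On $[0,r]$ it contributes at most $-c\,\xi(r)(r-C\log r)$.
\end{itemize}
Since $r\ge\eta\log A$, we can choose $\varepsilon$ so small that the last term
absorbs the one before it. Then, for some $\zeta'>0$ independent of $A$, $r$ and
$\nu$,
\begin{equation}\label{neg}
u_\nu(r)\le-c\,r\,\xi(r)+m_*^\nu A^{-\zeta'}.
\end{equation}

It remains to bound $\xi(r)$ from below. Define $\Pb^*$ by
$d\Pb^*/d\Pb_0=m_*^{-\nu}e^{(s_*-1)S_\nu}$. Under $\Pb^*$, the variables
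$Z_1,\dots,Z_\nu$ are i.i.d.\ with mean zero and finite variance. Let
$w=(\log A)^{2/3}$ and $D=\{\max_{n\le\nu}|S_n|\le w\}$. Kolmogorov's inequality
gives $\Pb^*(D)\ge1/2$. On $D$, by \eqref{sum},
$1+R_n\le(1+r+\nu)e^{2w}\le e^{3w}<A$ for all $n\le\nu$. Hence
\[
\xi(r)\ge e^{-3w}\Pb_0(D)\ge\tfrac12m_*^\nu e^{-4w}.
\]
As $e^{-4w}=A^{-o(1)}$, the right-hand side of \eqref{neg} is negative.
\end{proof}

\begin{theorem}\label{T:low}
Assume \textup{(R)}. There are constants $\eta_0,c,C>0$, depending only on the
model, with the following property. Fix $0<\eta\le\eta_0$, let
$r=\eta\log\gamma$, and let $\Tsr^r(A)$ and $\Tsrp(B)$ both have ARL $\gamma$.
Then, for all sufficiently large $\gamma$,
\begin{equation}\label{win}
\sup_{\nu\ge0}\ADD_\nu(\Tsr^r(A))\le\J(\Tsrp(B))-c\,\frac{\log\gamma}{\gamma},
\end{equation}
so that \eqref{MPT} holds. Moreover,
\begin{equation}\label{near}
\J(\Tsr^r(A))\le\J^*(\gamma)+C\eta\,\frac{\log\gamma}{\gamma}.
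\end{equation}
\end{theorem}

\begin{proof}
Since $\gamma\le\phi_B(0)$, we have $B\to\infty$ as $\gamma\to\infty$, and then
$\gamma\asymp B$ by Lemma~\ref{L:basic}. By \eqref{parts},
\[
\phi_B(r)-\gamma=\int_0^B\Qb_B\,(-\phi_B')\,dx-\int_0^r(-\phi_B')\,dx.
\]
By Lemmas~\ref{L:basic} and~\ref{L:Q}, the first integral is of exact order
$\log\gamma$ and the second is at most $Cr$. So
$\phi_B(r)-\gamma\asymp\log\gamma$ if $\eta_0$ is small. By
Lemma~\ref{L:basic}, the equation $\phi_A(r)=\gamma$ has a unique solution
$A=Be^{-\Delta}$, and $\Delta\asymp\gamma^{-1}\log\gamma$. Lemmas~\ref{L:key}
and~\ref{L:decay} now give
\[
\J(\Tsr^r(A))\le d_A+A^{-2}\le d_B-c\Delta+A^{-2},
\]
which proves \eqref{win}.

Let $A'$ solve $\phi_{A'}(0)=\gamma$. Since $0<\phi_A(0)-\gamma\le Cr$,
Lemma~\ref{L:basic} gives $0<\log(A/A')\le Cr/\gamma$, and so
$d_A-d_{A'}\le Cr/\gamma$. Apply \eqref{LB} and \eqref{decay} with head start
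$0$ and threshold $A'$:
\[
\J^*(\gamma)\ge d_{A'}+\gamma^{-1}\sum_{\nu\ge0}u_\nu(0)\ge d_{A'}-C/\gamma.
\]
Together with Lemma~\ref{L:key}, this proves \eqref{near}.
\end{proof}

As $\eta$ can be taken arbitrarily small, a deterministic head start removes all
but a vanishing fraction of the excess delay $\J(\Tsrp)-\J^*(\gamma)$ as
$\gamma\to\infty$.

\section{Two examples}\label{s:ex}

Our first example needs no restriction on $\gamma$. The head start is the mean
of $\Q_B$, a choice studied numerically by Moustakides, Polunchenko and
Tartakovsky (2011).

\begin{theorem}\label{T:exp}
Let $f_\infty(x)=e^{-x}$ and $f_0(x)=\theta e^{-\theta x}$ for $x\ge0$, where
$0<\theta<1$. Let $\Tsrp(B)$ have ARL $\gamma>1$ and put $r=B/\theta-\gamma$.
Then $\E_\infty\Tsr^r(B)=\gamma$, and $\ADD_\nu(\Tsr^r(B))<\J(\Tsrp(B))$ for all
$\nu\ge0$.
\end{theorem}

\begin{proof}
Put $\alpha=1/(1-\theta)$ and $x_0=\theta/(1-\theta)$. For $t\ge\theta$ we have
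$\Pb_\infty(\Lambda_1>t)=(\theta/t)^\alpha$ and
$\Pb_0(\Lambda_1>t)=(\theta/t)^{\alpha-1}$. By \eqref{QSD}, the left endpoint of
the support of $\Q=\Q_B$ solves $x=\theta(1+x)$. So it equals $x_0$, and
$\theta(1+B)<B$. It follows that, from any start $x\le B$, the ratio $R_T/B$ is
Pareto, with index $\alpha$ under $\Pb_\infty$ and $\alpha-1$ under $\Pb_0$.
Optional stopping of $R_n-n$ gives $\phi(x)=B/\theta-x$. Thus $r$ is the mean of
$\Q$, and $\phi(r)=\gamma$.

Next we use the variable $V=\sum_{j\ge1}e^{-S_j}$, familiar from the delay
expansions of Pollak (1987) and Tartakovsky, Pollak and Polunchenko (2012). It
satisfies $\E_0V^{1/2}\le\sum_jm(1/2)^j<\infty$. By \eqref{sum},
$e^{S_T}(1+x+V)=1+R_T+V'$, where $V'$ has the law of $V$ and is independent of
$R_T$. Take logarithms and apply Wald's identity:
\[
\delta(x)\,\E_0Z_1=\text{const}-\E_0\log(1+x+V),\qquad 0\le x\le B.
\]
So $\delta$ is decreasing and strictly convex. Jensen's inequality settles the
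case $\nu=0$.

Let $G_\nu$ be the $\Pb_\infty^r$-law of $R_\nu$ given $T>\nu$, and let
$\lambda_\nu=\Pb^r_\infty(T>\nu+1\mid T>\nu)$. The transition density is
$\alpha\theta^\alpha y^{-\alpha-1}(1+x)^\alpha\one_{\{x\le y/\theta-1\}}$, so for
$x_0<y<B$
\begin{equation}\label{ratio}
\ell_{\nu+1}(y):=\frac{dG_{\nu+1}}{d\Q}(y)=\frac{\lambda}{\lambda_\nu}\,
\frac{\int_{x\le y/\theta-1}(1+x)^\alpha\,dG_\nu}
{\int_{x\le y/\theta-1}(1+x)^\alpha\,d\Q}.
\end{equation}

Every set $\{\ell_\nu>t\}$ is an interval. Indeed, $\ell_1$ is first zero and
then nonincreasing. If the claim holds for $\ell_\nu$, then
$z\mapsto\int_{x_0}^z(\ell_\nu-t)(1+x)^\alpha d\Q$ starts at zero and is
successively nonincreasing, nondecreasing and nonincreasing. The set where it is
positive is thus an interval, and \eqref{ratio} gives the claim for
$\ell_{\nu+1}$.

We show by induction that $\int\phi\,dG_\nu\le\gamma$, that is, that the mean of
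$G_\nu$ is at least $r$. This holds for $\nu=0$. If $\lambda_\nu\ge\lambda$,
then
\[
\int\phi\,dG_{\nu+1}=\frac{\int\phi\,dG_\nu-1}{\lambda_\nu}
\le\frac{\gamma-1}{\lambda}=\gamma.
\]
If $\lambda_\nu<\lambda$, then on $(\theta(1+B),B)$ the function \eqref{ratio}
equals $\lambda(1-\lambda_\nu)/[\lambda_\nu(1-\lambda)]>1$. The interval
$\{\ell_{\nu+1}>1\}$ therefore ends at $B$. So $G_{\nu+1}$ is stochastically
larger than $\Q$, and again $\int\phi\,dG_{\nu+1}\le\gamma$.

We finish with the crossing argument of Karlin and Novikoff (1963). Let
$\nu\ge1$. Since $R_\nu\ge x_0+\theta^\nu(r-x_0)$, we have $G_\nu\ne\Q$, and the
interval $\{\ell_\nu>1\}$ has distinct endpoints. Let $\sigma$ be the decreasing
affine function that agrees with $\delta$ at these endpoints. Then
$(\delta-\sigma)(\ell_\nu-1)\le0$, with strict inequality inside the interval.
Hence
\[
\ADD_\nu(\Tsr^r(B))-d_B=\int\delta\,d(G_\nu-\Q)<\int\sigma\,d(G_\nu-\Q)\le0.
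\qedhere
\]
\end{proof}

The second example shows that the restriction to large $\gamma$ cannot be
removed from Theorem~\ref{T:low}, or made uniform over models. It is a smooth
version of the problem of detecting that a rare event has stopped occurring.

\begin{theorem}\label{T:counter}
For every $\gamma_0$ there are a model satisfying \textup{(R)}, with $f_\infty$
and $f_0$ both mixtures of two normal densities, and an SRP procedure with ARL
$\gamma>\gamma_0$, such that
\[
\J(\Tsr^r(A))>1.1\,\J(\Tsrp(B))
\]
for all $r\ge0$ and $A>0$ with $\E_\infty\Tsr^r(A)\ge\gamma$.
\end{theorem}

\begin{proof}
Fix a large integer $N>\gamma_0$ and put $q=1/N$, $p=1-q$. For
$0<\varepsilon<1$ let $f_\infty$ be the density of
\[
q\,\mathcal N\Bigl(\log\varepsilon-\frac{\varepsilon^2}2,\varepsilon^2\Bigr)
+p\,\mathcal N\Bigl(\log\frac{1-q\varepsilon}{p}-\frac{\varepsilon^2}2,
\varepsilon^2\Bigr),
\]
and let $f_0(x)=e^xf_\infty(x)$. Call an observation \emph{low} or \emph{high}
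according to whether it comes from the first or the second component. All limits
below are taken as $\varepsilon\to0$, along subsequences where needed. In
probability, $\Lambda\to0$ for a low observation, and $\Lambda\to1/p$ for a high
or a post-change one. Put $t_j=(p^{-j}-1)/q$, so that $t_0=0$ and
$t_{j+1}=(1+t_j)/p$. From any bounded value, a low observation followed by $j$
high ones takes the statistic to $t_j+o(1)$. For bounded thresholds the alarm
times have uniformly geometric tails, so we may pass to the limit in their
expectations.

Consider first the SRP procedure with a fixed $B\in(t_{N-2},t_{N-1})$. Its
survival probability $\lambda$ has a limit $\bar\lambda\ge q$. Up to probability
$o(1)$, it survives $N-1$ observations exactly when they end with a low one and
$j\le N-2$ high ones, and it has not stopped before that low one. For a given
$j$ this has probability $\lambda^{N-2-j}qp^j$. By \eqref{QSD}, $\Q_B$ therefore
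converges to the law with mass $qp^j\bar\lambda^{-j-1}$ at $t_j$,
$0\le j\le N-2$. These masses sum to 1 only if $\bar\lambda=p$, and then they
are equal. The delay from $t_j+o(1)$ tends to $N-1-j$. Thus
\[
\gamma\to N,\qquad\J(\Tsrp(B))\to N/2.
\]

Suppose that the theorem fails for all small $\varepsilon$. Then there are
procedures $T=\Tsr^r(A)$, with $r$ and $A$ depending on $\varepsilon$, such that
\begin{equation}\label{contra}
\liminf\E_\infty T\ge N,\qquad\limsup\J(T)\le0.55N.
\end{equation}

We first reduce to bounded $A$ and $r$. Suppose that $A\to\infty$. Given $T>1$,
the second observation is low with probability $q$, and then $R_2/A\to0$. This
makes $\ADD_2(T)\to\infty$, which is impossible. So $A\to A_0<\infty$. Suppose
next that $r\to\infty$. A high first observation then stops the procedure, so
$\limsup\Pb_\infty(T>1)\le q$. This probability stays away from zero, because
$\E_\infty T\le1+\Pb_\infty(T>1)\phi_A(0)$. Given $T>1$, the variable $R_1$
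tends in probability to the constant $\lim r\varepsilon\le A_0$, and the
procedure $T-1$ again satisfies \eqref{contra}. If we allow the head start to be
random, we may thus assume that it tends in probability to a constant
$r_0<\infty$.

Let
\[
k=\min\{j\ge0:t_j\ge A_0\},\qquad l=\min\{j\ge1:r_0p^{-j}+t_j\ge A_0\}.
\]
In the limit, an initial run of high observations raises the alarm at its $l$th
or $(l+1)$st member, and a run that follows a low observation does so after $k$
or $k+1$ members. Hence $\liminf\ADD_0(T)\ge l$, so $l\le0.55N$. The mean waiting
time for $k+1$ consecutive high observations is $t_{k+1}$. Therefore
\[
N\le\limsup\E_\infty T\le(1-p^{l+1})(q^{-1}+t_{k+1})=N(1-p^{l+1})p^{-k-1},
\]
that is, $p^{k+1}+p^{l+1}\le1$. Now $p^N$ is close to $e^{-1}$ for large $N$, and
$e^{-0.85}+e^{-0.55}>1$. So $k\ge0.85N$ if $N$ is large enough.

Finally, let the change occur at $\nu=l+1<k$. In the limit, the procedure
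survives to time $\nu$ if one of the first $l$ observations is low, and does not
survive if all $\nu$ are high. On $\{T>\nu\}$, the limiting law of $R_\nu$ thus
has mass $qp^j$ at $t_j$ for $1\le j\le l$, some mass at $t_0$, and no other
mass. The conditional mean of $j$ is at most $(l+1)/2$, and the limiting delay
from $t_j$ is at least $k-j$. Hence
\[
\liminf\ADD_{l+1}(T)\ge k-\frac{l+1}2\ge0.575N-\frac12>0.55N,
\]
which contradicts \eqref{contra}.
\end{proof}

\begin{remark}
In the models of Theorem~\ref{T:counter} the likelihood ratio has full support.
So SRP beats every SR-$r$ procedure and is itself dominated by
$\widehat T_\kappa$. We have not characterized the models in which \eqref{MPT}
can be achieved for every $\gamma$. For a Gaussian mean shift, in particular,
we have shown that SRP is never minimax, but we have proved \eqref{MPT} only for
large $\gamma$.
\end{remark}

\section*{References}
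\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small

\item Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random
variables, with applications. \emph{Ann. Math. Statist.} \textbf{38} 1466--1474.

\item Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities.
\emph{Pacific J. Math.} \textbf{13} 1251--1279.

\item Mei, Y. (2006). Comments on ``A note on optimal detection of a change in
distribution,'' by Benjamin Yakir. \emph{Ann. Statist.} \textbf{34} 1570--1576.

\item Moustakides, G. V., Polunchenko, A. S. and Tartakovsky, A. G. (2011). A
numerical approach to performance analysis of quickest change-point detection
procedures. \emph{Statist. Sinica} \textbf{21} 571--596.

\item Pollak, M. (1985). Optimal detection of a change in distribution.
\emph{Ann. Statist.} \textbf{13} 206--227.

\item Pollak, M. (1987). Average run lengths of an optimal method of detecting a
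change in distribution. \emph{Ann. Statist.} \textbf{15} 749--779.

\item Pollak, M. and Tartakovsky, A. G. (2009). Optimality properties of the
Shiryaev--Roberts procedure. \emph{Statist. Sinica} \textbf{19} 1729--1739.

\item Polunchenko, A. S. and Tartakovsky, A. G. (2010). On optimality of the
Shiryaev--Roberts procedure for detecting a change in distribution.
\emph{Ann. Statist.} \textbf{38} 3445--3457.

\item Roberts, S. W. (1966). A comparison of some control chart procedures.
\emph{Technometrics} \textbf{8} 411--430.

\item Shiryaev, A. N. (1963). On optimum methods in quickest detection problems.
\emph{Theory Probab. Appl.} \textbf{8} 22--46.

\item Tajer, A. (2026). Pollak's minimax quickest change detection:
Non-asymptotic optimality. arXiv:2608.29491.

\item Tartakovsky, A. G., Pollak, M. and Polunchenko, A. S. (2012). Third-order
asymptotic optimality of the generalized Shiryaev--Roberts changepoint detection
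procedures. \emph{Theory Probab. Appl.} \textbf{56} 457--484.

\item Yakir, B. (1997). A note on optimal detection of a change in distribution.
\emph{Ann. Statist.} \textbf{25} 2117--2126.
\end{list}

\end{document}
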